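# The Optimal Temperature of a Gibbs Ensemble of Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrained classifiers can predict well collectively when their votes are weighted by a Gibbs measure of their losses. For perceptrons, isotropic Gaussian inputs and infinite data, Muscarnera et al. derived the approximate optimal inverse temperature $\pi\sqrt{d-2}$. We prove a formula for the whole error curve, uniformly over all temperatures. It covers odd networks of any depth, finite training sets and non-Gaussian data of large effective dimension, for ensembles of size proportional to that dimension. For perceptrons and wide sign networks, the ensemble performs like a kernel mean classifier with added Gaussian noise. This noise is smallest when the temperature equals the standard deviation of the losses. Explicit formulas for Gaussian data show that the optimum depends on the sample size, on the depth and, without isotropy, on the teacher. In the original model we also treat arbitrarily large ensembles, whose limiting optimum is $\pi\sqrt{d+4/3+O(1/d)}$.

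## 1 Introduction

On high-dimensional data, a network with random weights errs about half of the time. Many such networks can nevertheless classify well together, provided that those with slightly smaller loss receive more votes. Muscarnera, Loreti, Todeschini, Fumagalli and Regazzoni [1] studied this effect for the rule

$$
\hat y_\beta(x)=\operatorname{sign}\Big(\sum_{i=1}^n e^{-\beta\mathcal L(h_i)}h_i(x)\Big). \tag{1}
$$

Here $h_1,\dots,h_n$ are independent random classifiers, $\mathcal L$ is the 0–1 loss on the training data, and $\beta$ is an inverse temperature.

Their main result concerns random perceptrons, isotropic Gaussian inputs in $\mathbb R^d$, a teacher perceptron and an infinite training set. An approximate calculation gives $\beta^*=\pi\sqrt{d-2}$, whatever the teacher and $n$. From simulations, they suggest that the optimum is also independent of the sample size $N$, and that it remains independent of the task on structured data. They leave multilayer networks open.

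What determines the optimal temperature in general? We find the law

$$
\frac1{\beta^*}\sim\text{standard deviation of }\mathcal L(h_1),\dots,\mathcal L(h_n). \tag{2}
$$

The right-hand side is available as soon as the losses have been computed, so no validation data are needed. For isotropic Gaussian data and wide networks with $L$ layers of sign units, (2) becomes

$$
\beta^*\sim\frac{\pi\sqrt d}{\sqrt{(2/\pi)^{L-1}+\pi^2d/(4N)}}. \tag{3}
$$

To leading order, the result of [1] is the case $L=1$, $N=\infty$.

Section 2 discusses earlier work. Section 3 states the general theorem and the conditions under which (2) holds. Section 4 treats Gaussian data and compares the formulas with an experiment of [1]. Section 5 gives a physical reading and lists what remains open. All proofs are in the appendices.

## 2 Related work

The closest work is [1], which supplies the model and the idea of maximizing a signal-to-noise ratio. Its derivation applies the central limit theorem to votes that share a random test point and are therefore dependent. This locates the optimum correctly to leading order, but does not give the correct error. We know of no earlier rigorous determination of this optimum.

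Exponentially weighted votes satisfy generalization bounds and oracle inequalities [2, 3]. Related weights are used in derivative-free optimization [4, 5], where parameters are averaged and the goal is to locate a minimizer. Sharp asymptotics are known for random features with a fitted output layer [6]. The kernel mean classifier is classical [7]. Its linear version is the Hebb rule, whose learning curve was computed by Vallet [8]. Kernels of random deep networks are studied in [9, 10].

Our concentration estimate follows from the Gaussian Brascamp–Lieb inequality in the form given by Chen, Dafnis and Paouris [11]; see [12, 13] for related bounds. Our normal approximation follows Chatterjee's second-order Poincaré method [14]. At low temperature we combine Erdős's Littlewood–Offord bound [15], nets for compressible vectors [16], and the separation of large weights familiar from threshold functions [17].

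## 3 Training-free classification of high-dimensional data

Inputs are unit vectors in $\mathbb R^d$ and labels are signs. A random network is a function

$$h(x)=H(Wx),$$

where $W\in\mathbb R^{p\times d}$ has independent standard Gaussian entries. The map $H:\mathbb R^p\to\{-1,1\}$ contains everything after the first linear layer. It may be random, independently of $W$, and we require $H(-z)=-H(z)$ almost everywhere. Any real-valued network $f$ gives such a map through $H(z)=\operatorname{sign}(f(z)-f(-z))$, with ties resolved by $\operatorname{sign}z_1$.

Since $yh(x)=h(yx)$, only the signed input $u=yx$ matters. Let $P$ be its training distribution and $Q$ its test distribution. These are arbitrary probability measures on the sphere. For example, $P$ may be the empirical measure of a fixed dataset, and $Q=P$ then gives the training error.

Thus $\mathcal L(h)=P(h=-1)$. The *loss profile* $\mathcal R(\beta)$ is the error of (1) under $Q$, with ties counted as one half. It is random, since it depends on the sampled networks.

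Let $a_j(H)$ be the squared norm of the degree-$j$ Hermite component of $H$. These numbers sum to one and vanish for even $j$. By Mehler's formula,

$$\mathbb E_W[h(u)h(u')]=K_H(\langle u,u'\rangle),\qquad K_H(\rho)=\sum_j a_j(H)\rho^j.$$

Define

$$
k_H(u)=\int K_H(\langle u,u'\rangle)\,dP(u'),\qquad s_H^2=\frac14\int k_H\,dP. \tag{4}
$$

Then $k_H$ is the margin of the kernel mean classifier, and $s_H^2$ is the variance of $\mathcal L(h)$ given $H$.

We consider a sequence of problems in which $n$ and an effective dimension $D$ tend to infinity. Write $\Sigma_P=\int uu^TdP$, and similarly for $Q$. We assume:

- **(A1)** $\|\Sigma_P\|,\|\Sigma_Q\|\le1/D$, and $n=O(D)$.
- **(A2)** $\liminf D\,\mathbb Es_H^2>0$.
- **(A3)** $\lim_{\rho\uparrow1}\liminf\mathbb EK_H(\rho)=1$.

Under (A1), no direction carries a fixed fraction of the data, and the variance of the loss is at most $1/(4D)$. Condition (A2) says that the variance has this order. Condition (A3) is automatic when the law of $H$ is fixed, whatever the depth, widths and activations.

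Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Under (A1)–(A3), $\sup_{\beta\ge0}|\mathcal R(\beta)-\Lambda(\beta)|\to0$ in probability, where*

$$
\Lambda(\beta)=\int\Phi\left(-\frac{\beta\sqrt n}{2}\,
\frac{\mathbb E_H\big[k_H(u)e^{\beta^2s_H^2/2}\big]}{\big(\mathbb E_He^{2\beta^2s_H^2}\big)^{1/2}}\right)dQ(u).
$$

The theorem assumes neither a teacher nor independent examples. The supremum runs over all temperatures, which lets us identify the global optimum.

The formula simplifies when the kernel concentrates:

- **(A4)** $\sum_j|a_j(H)-\bar a_j|\to0$ in probability, for a fixed probability sequence $(\bar a_j)$.

In this case put $K(\rho)=\sum_j\bar a_j\rho^j$, and define $k$ and $s$ from $K$ as in (4).

Condition (A4) holds for any fixed deterministic $H$, including the perceptron. It also holds for networks with $L$ layers of sign units and Gaussian weights, when the hidden widths diverge at arbitrary rates. For these networks $\bar a_1=(2/\pi)^L$ (Appendix B).

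**Corollary 2.** *Assume (A1), (A2) and (A4), and set $\beta^*=1/s$.*

*(a) Uniformly in $\beta\ge0$,*

$$
\mathcal R(\beta)=\int\Phi\big(-\sqrt n\,\xi(\beta)k(u)\big)\,dQ(u)+o_{\mathbb P}(1),
\qquad \xi(\beta)=\frac\beta2e^{-\beta^2s^2/2}. \tag{5}
$$

*The gain $\xi$ has the unique maximizer $\beta^*$, which depends on neither $n$ nor $Q$.*

*(b) The sample standard deviation $\hat s$ of the $n$ losses satisfies $\hat s/s\to1$ in probability.*

*(c) Suppose that $n\asymp D$. Suppose also that every subsequential limit $T$ in law of $Dk(u)$, $u\sim Q$, is asymmetric and satisfies*

$$
\mathbb P(T\in A)\ge\mathbb P(-T\in A)\quad\text{for all Borel }A\subset(0,\infty). \tag{6}
$$

*Then a possibly random $\hat\beta$ satisfies $\mathcal R(\hat\beta)-\inf_\beta\mathcal R(\beta)\to0$ in probability if and only if $\hat\beta/\beta^*\to1$ in probability. In particular, $1/\hat s$ is asymptotically optimal.*

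Formula (5) is the error of the kernel mean classifier after noise of variance $1/(n\xi^2)$ is added to its margin. Condition (6) says that this classifier is right at least as often as it is wrong, at every level of confidence. Some such condition is needed, because noise can help a classifier that is mostly wrong.

## 4 Gaussian data and comparison with experiment

Let $z\sim\mathcal N(0,\Omega)$ with $\operatorname{tr}\Omega=1$, and put $x=z/|z|$ and $y=\operatorname{sign}\langle w_*,z\rangle$. The normalization of $x$ has no effect on sign networks. The training set consists of $N$ independent examples, and $N=\infty$ means that the population loss is used. Set

$$D_0=\frac1{\|\Omega\|},\qquad q_j=\frac{w_*^T\Omega^jw_*}{w_*^T\Omega w_*}.$$

**Corollary 3.** *Assume (A4) with $\kappa=\bar a_1>0$. Let $D_0\to\infty$ and $n\asymp D_0$, with $N/D_0$ and $D_0q_2$ bounded away from zero. Define*

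$$
\beta^*=\Big(\frac{\kappa q_2}{2\pi}+\frac1{4N}\Big)^{-1/2},\qquad
\Delta=\frac{\sqrt{\pi/2}}{\kappa q_2N},
$$

$$
\sigma(\beta)^2=\frac{q_3}{q_2^2}-1+\frac{\pi}{2q_2^2}
\left(\frac{\operatorname{tr}\Omega^2}{N}+\frac{4e^{(\beta/\beta^*)^2}}{n\kappa^2\beta^2}\right).
$$

*Then, uniformly in $\beta>0$ and with $g\sim\mathcal N(0,1)$,*

$$
\mathcal R_{\rm test}(\beta)=\frac{\arctan\sigma(\beta)}\pi+o_{\mathbb P}(1),\qquad
\mathcal R_{\rm train}(\beta)=\mathbb E\,\Phi\Big(-\frac{|g|+\Delta}{\sigma(\beta)}\Big)+o_{\mathbb P}(1).
$$

*For either profile, $\hat\beta$ is asymptotically optimal if and only if $\hat\beta/\beta^*\to1$ in probability.*

Taking $\Omega=I/d$ gives (3). The corollary confirms three observations of [1]: the optimum is independent of $n$, it is shared by the training and test errors, and under isotropy it is independent of the teacher.

It also shows where this universality ends. The optimum depends on $N$: for isotropic data and perceptrons with $N=d$, it is about $0.54\,\pi\sqrt d$. Without isotropy it depends on the teacher through $q_2$, which equals the corresponding eigenvalue when $w_*$ is an eigenvector of $\Omega$.

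Appendix E of [1] reports a run with $d=500$, $N=10^4$, $n=2\cdot10^4$ and $\beta=\pi\sqrt{498}$. Our formulas give $\sigma\approx0.446$ and $\Delta\approx0.098$, with no fitted parameter.

| | Training accuracy | Test accuracy |
|---|---|---|
| Measured in [1] | 0.901 | 0.862 |
| Corollary 3 | 0.899 | 0.866 |
| Normal approximation in [1, Appendix A] | – | 0.993 |

In the original model, with perceptrons, isotropic inputs and $N=\infty$, we can also treat $n\gg d$. The optimal error then vanishes, so a relative estimate is needed. Put

$$
c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},\qquad
Z_d(b)=\prod_{j\ge0}\Big(1+\frac{b^2}{(d+2j)^2}\Big),\qquad
\xi_d(\pi b)=\frac{bZ_d(b)}{\sqrt{Z_d(2b)}}.
$$

**Theorem 4.** *In this model, let $d=d(n)\ge4$ and $n/d\to\infty$. Then*

$$
\sup_{\beta\ge0}\frac1{\sqrt d}\left|\frac{\sqrt{2\pi}\,c_d^2}{\sqrt n\,\mathbb E\mathcal R(\beta)}-\xi_d(\beta)\right|\to0. \tag{7}
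$$

*Suppose that $\beta_n$ minimizes $\mathbb E\mathcal R$ up to a factor $1+o(1)$. If $d\to\infty$, then $\beta_n\sim\pi\sqrt d$. If $d$ is fixed, then $\beta_n$ approaches the nonempty compact set of maximizers of $\xi_d$. As $d\to\infty$, every such maximizer equals*

$$\pi\sqrt{d+\tfrac43+O(1/d)}.$$

The leading term found in [1] therefore remains valid however fast $n$ grows. The large-ensemble correction to $d$ is $+4/3$ in place of $-2$.

## 5 Physical interpretation, future work and conclusion

Under (A4), the energies $\mathcal L(h_i)$ are independent and asymptotically Gaussian with width $s$. Cooling strengthens the normalized mean vote in proportion to $\beta$, but it also concentrates the weight on fewer networks. By Lemma 6 below and the law of large numbers, the effective number of voters for bounded $\beta s$ is

$$\frac{\big(\sum_ie^{-\beta\mathcal L(h_i)}\big)^2}{\sum_ie^{-2\beta\mathcal L(h_i)}}=ne^{-\beta^2s^2}(1+o_{\mathbb P}(1)).$$

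The two effects balance when a fraction $1/e$ of the ensemble is effectively voting. This fraction is the same for all architectures and datasets covered by Corollary 2, although the temperature that produces it is not.

Several cases remain open. Theorem 1 gives no rate of convergence, and it requires $n=O(D)$, odd networks and a dense Gaussian first layer. It does not cover data with a dominant direction, such as uncentered images. We therefore make no claim about the MNIST experiments of [1].

## Appendix A. Derivation of the loss profile

We use two results from the literature, in the following forms.

- **Gaussian Hölder inequality** [11, Theorem 1(i)]. Let $X_1,\dots,X_m$ be jointly Gaussian vectors, each standard, with joint covariance at most $qI$. Then $\mathbb E\prod_jf_j(X_j)\le\prod_j(\mathbb Ef_j(X_j)^q)^{1/q}$ for nonnegative measurable $f_j$.
- **Littlewood–Offord bound** [15]. Suppose that at least $m$ coefficients in a weighted sum of independent fair signs have modulus at least $a$. Then the sum lies in a given interval of length $\ell$ with probability at most $C(1+\ell/a)/\sqrt m$.

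We rescale by setting

$$G=\sqrt D\int h\,dP,\qquad\theta=\frac\beta{2\sqrt D},\qquad v_H=\mathbb E_WG^2=4Ds_H^2.$$

The ensemble is correct at $u$ when

$$F_\theta(u)=n^{-1/2}\sum_ie^{\theta G_i}h_i(u)$$

is positive. With $m_\theta=\theta\,\mathbb E_H[e^{\theta^2v_H/2}Dk_H]$ and $B_\theta=\mathbb E_He^{2\theta^2v_H}$, we have

$$\Lambda=\int\Phi\big(-\sqrt{n/D}\;m_\theta/\sqrt{B_\theta}\big)\,dQ.$$

### A.1 A single network

**Lemma 5.** *Assume (A1). Let $\mu\in\{P,Q\}$, let $f$ be bounded, and let $J$ be square integrable for the standard Gaussian measure. Put $X=\int f(u)(J(Wu)-\mathbb EJ)\,d\mu(u)$.*

*(a) We have $\mathbb EX^2\le\operatorname{Var}(J)\|f\|_{L^2(\mu)}^2/D$.*

*(b) For $j\ge1$, the function $\int\langle\cdot,u'\rangle^jdP(u')$ has $L^2(\mu)$ norm at most $1/D$. In particular, $\|Dk_H\|_{L^2(\mu)}\le1$ and $v_H\le1$.*

*(c) If $|J|\le1$, then $\mathbb Ee^X\le\exp\big(\|f\|_{L^2(\mu)}^2/(2D)\big)$.*

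*Proof.* View a tensor $V$ of order $j$ as a $d^{j-1}\times d$ matrix. Then

$$
\int\langle V,u^{\otimes j}\rangle^2d\mu\le\int|Vu|^2d\mu\le\|V\|_F^2/D. \tag{8}
$$

By duality, $\|\int fu^{\otimes j}d\mu\|_F^2\le\|f\|^2_{L^2(\mu)}/D$. Mehler's formula now gives (a). Taking $V=\int u^{\otimes j}dP$ in (8) gives (b).

For (c), draw $u_1,\dots,u_m$ independently from $\mu$, and let $\hat\Sigma=m^{-1}\sum_ju_ju_j^T$. Given these points, the joint covariance of the $Wu_j$ is at most $m\|\hat\Sigma\|I$. The Gaussian Hölder inequality and Hoeffding's lemma give

$$\mathbb E_W\exp\Big(\frac1m\sum_jf(u_j)(J(Wu_j)-\mathbb EJ)\Big)\le\exp\Big(\frac{\|\hat\Sigma\|}{2m}\sum_jf(u_j)^2\Big).$$

Average over the points. By Jensen's inequality the left side is then at least $\mathbb Ee^X$. On the right, let $m\to\infty$ and use bounded convergence. ∎

In particular, $\mathbb Ee^{\theta G}\le e^{\theta^2/2}$ for all real $\theta$.

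**Lemma 6.** *Under (A1) and (A3), for each fixed real $\theta$,*

$$\mathbb Ee^{\theta G}-\mathbb Ee^{\theta^2v_H/2}\to0,\qquad
\big\|\sqrt D\,\mathbb E[e^{\theta G}h(\cdot)]-m_\theta\big\|_{L^1(Q)}\to0.$$

*Proof.* Condition on $H$ and let $|\theta|\le\Theta$. Take $X=\sqrt D\int fh\,d\mu$, where $|f|\le1$ and $\mu\in\{P,Q\}$. Fix $\rho\in(0,1)$ and put

$$\tilde H(z)=\mathbb E_gH\big(\rho z+\sqrt{1-\rho^2}\,g\big),\qquad g\sim\mathcal N(0,I_p).$$

This function is odd and bounded by one. Its first two derivatives in a unit direction $w$ are

$$\frac{\rho}{\sqrt{1-\rho^2}}\mathbb E_g[H\,\langle w,g\rangle]
\quad\text{and}\quad
\frac{\rho^2}{1-\rho^2}\mathbb E_g[H\,(\langle w,g\rangle^2-1)].$$

Hence $|\nabla\tilde H|$ and $\|\nabla^2\tilde H\|_{\rm op}$ are at most a constant $C_\rho$ that depends only on $\rho$. Moreover,

$$\|H-\tilde H\|_2^2=\sum_ja_j(H)(1-\rho^j)^2\le1-K_H(\rho).$$

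Define $\tilde G$ and $\tilde X$ using $\tilde H$ in place of $H$. By the second inequality in (8), these functions of $W$ have gradients bounded by $C_\rho$ and Hessians bounded in operator norm by $C_\rho/\sqrt D$. Let $W'$ be an independent copy of $W$, and set

$$U(W)=\int_0^1\mathbb E_{W'}\big\langle\nabla\tilde G(W),\nabla\tilde X(tW+\sqrt{1-t^2}\,W')\big\rangle\,dt.$$

The Gaussian covariance identity gives $\mathbb E[e^{\theta\tilde G}\tilde X]=\theta\,\mathbb E[e^{\theta\tilde G}U]$ and $\mathbb EU=\mathbb E[\tilde G\tilde X]$. The function $U$ is Lipschitz with constant $2C_\rho^2/\sqrt D$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}U\le4C_\rho^4/D$.

By Lemma 5(a), both $G-\tilde G$ and $X-\tilde X$ have $L^2$ norm at most $\sqrt{1-K_H(\rho)}$. By Lemma 5(c), all four variables are sub-Gaussian with variance proxy one. Hölder's inequality and the bound $|e^a-e^b|\le|a-b|(e^a+e^b)$ then yield

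$$
\big|\mathbb E_W[e^{\theta G}X]-\theta\,\mathbb E_W[GX]\,\mathbb E_We^{\theta G}\big|\le C_\Theta\varepsilon_H,
\qquad\varepsilon_H=\sqrt{1-K_H(\rho)}+\frac{C_\rho^2}{\sqrt D}. \tag{9}
$$

First take $X=G$. Then $\psi(\theta)=\mathbb E_We^{\theta G}$ satisfies $|\psi'-\theta v_H\psi|\le C_\Theta\varepsilon_H$ and $\psi(0)=1$. Hence $\psi=e^{\theta^2v_H/2}+O_\Theta(\varepsilon_H)$.

Next take $\mu=Q$, so that $\mathbb E_W[GX]=D\int fk_H\,dQ$. The supremum of (9) over $f$ gives

$$\big\|\sqrt D\,\mathbb E_W[e^{\theta G}h]-\theta e^{\theta^2v_H/2}Dk_H\big\|_{L^1(Q)}=O_\Theta(\varepsilon_H).$$

Average over $H$, let $D\to\infty$, and then let $\rho\uparrow1$ using (A3). ∎

### A.2 Estimates that are uniform in the weights

Let $M_{ij}=\int h_ih_j\,dQ$ and $\mathbf h=(h_1,\dots,h_n)$. Then $\|\alpha\cdot\mathbf h\|_{L^2(Q)}^2\le\|M\||\alpha|^2$ for every $\alpha\in\mathbb R^n$.

**Lemma 7.** *Under (A1), $\mathbb E\|M\|=O(1)$.*

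*Proof.* We use the decoupling argument for independent columns from [18]. Since $M_{ii}=1$, we have $M-I=4\mathbb E_S[\Pi_SM\Pi_{S^c}]$, where $S$ is a uniform random subset of indices and $\Pi_S$ is the coordinate projection.

Fix $S$ and condition on the networks in $S^c$. Let $M'$ be their Gram matrix. By Lemma 5(c) and independence, $a^T\Pi_SM\Pi_{S^c}b$ is centered and sub-Gaussian with variance proxy $\|M'\|/D$ for all unit vectors $a,b$. Take $1/4$-nets of the unit spheres of $\mathbb R^S$ and $\mathbb R^{S^c}$, which together give at most $9^n$ pairs. The conditional expectation of $\|\Pi_SM\Pi_{S^c}\|$ is then at most $C\sqrt{n\|M'\|/D}$.

It follows that $\mathbb E\|M\|\le1+C\sqrt{(n/D)\mathbb E\|M\|}$. The expectation is finite because $\|M\|\le n$, so it is $O(1+n/D)$. ∎

The next lemma shows that a vote dominated by a small fraction of the networks has error close to one half, however its weights are chosen.

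**Lemma 8.** *Assume (A1). For each $r\ge2$ there is $\epsilon>0$ such that the following holds with probability tending to one. Let $\alpha\in\mathbb R^n$ be any vector such that*

$$\sum_i\min(\alpha_i^2,1)=r^2,\qquad|\alpha_{S^c}|\le1/r\ \text{ for some }S\text{ with }|S|\le\epsilon n.$$

*Then $Q(\alpha\cdot\mathbf h\ge0)$ and $Q(\alpha\cdot\mathbf h\le0)$ are both at most $\frac12+C(1+\|M\|)/r$, where $C$ is absolute.*

*Proof.* Let $\nu$ be the uniform measure on $\{-1,1\}^n$. For each $u$, the vector $\mathbf h(u)$ has law $\nu$, even given $H_1,\dots,H_n$. Apply Lemma 5(c) to the matrix obtained by stacking $W_1,\dots,W_n$. For each fixed $A\subset\{-1,1\}^n$, this gives

$$
\mathbb P\big(Q(\mathbf h\in A)>\nu(A)+1/r\big)\le e^{-2D/r^2}. \tag{10}
$$

In each coordinate subspace of dimension $\lfloor\epsilon n\rfloor$, choose a $1/r$-net of the ball of radius $r$. The union $\mathcal Z$ of these nets has at most $(3er^2/\epsilon)^{\epsilon n}$ points. Consider all sets

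$$A=\{\omega:\tau(\omega_I)+z\cdot\omega\ge-1\},$$

where $z\in\mathcal Z$, $|I|\le r^2$, and $\tau$ is an integer-valued function on $\{-1,1\}^I$.

Since $|z\cdot\omega|\le r\sqrt n$, clipping $\tau$ at $\pm(\lceil r\sqrt n\rceil+2)$ does not change $A$. There are therefore at most $|\mathcal Z|\,n^{O_r(1)}$ such sets. As $n=O(D)$, we can choose $\epsilon$ so small that the union bound in (10) tends to zero. We may thus assume that $Q(\mathbf h\in A)\le\nu(A)+1/r$ for all of them.

Given $\alpha$, let $I=\{i:|\alpha_i|>1\}$. Then $I\subset S$, $|I|\le r^2$ and $|\alpha_{S\setminus I}|\le r$. We can write $\alpha=\alpha_I+z+\zeta$ with $z\in\mathcal Z$ and $|\zeta|\le2/r$. Take the set $A$ with $\tau(\omega_I)=\lceil\alpha_I\cdot\omega\rceil$. Whenever $|\zeta\cdot\omega|\le1$,

$$\alpha\cdot\omega\ge0\ \Longrightarrow\ \omega\in A\ \Longrightarrow\ \alpha\cdot\omega\ge-3.$$

Chebyshev's inequality under $Q$ and under $\nu$ now gives

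$$Q(\alpha\cdot\mathbf h\ge0)\le\frac12+\nu(|\alpha\cdot\omega|\le3)+\frac1r+\frac{4(1+\|M\|)}{r^2}.$$

If $|I|\ge r^2/2$, the Littlewood–Offord bound gives $\nu(|\alpha\cdot\omega|\le3)\le C/r$. Otherwise, the coefficients outside $I$ are bounded by one and their squares sum to at least $r^2/2$. The Berry–Esseen theorem, applied conditionally on $\omega_I$, then gives the same bound. Replacing $\alpha$ by $-\alpha$ proves the other inequality. ∎

### A.3 Proof of Theorem 1

It suffices to argue along subsequences. We may therefore assume that $v_H$ converges in law to some $v$, and $\mathbb Ev>0$ by (A2).

**Step 1: fixed $\theta$.** For fixed $u,u'$, the pair $(F_\theta(u),F_\theta(u'))$ is a normalized sum of independent, identically distributed vectors. Their third moments are uniformly bounded. By Lemma 6,

$$\big\|\mathbb EF_\theta-\sqrt{n/D}\,m_\theta\big\|_{L^1(Q)}\to0,\qquad
\big\|\mathbb E[e^{\theta G}h]\big\|_{L^1(Q)}\to0,\qquad
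\mathbb Ee^{2\theta G}-B_\theta\to0.$$

Lemma 5(c) gives $\mathbb EM_{12}^4=O(D^{-2})$, and hence

$$\iint\big(\mathbb E[e^{2\theta G}h(u)h(u')]\big)^2dQ\,dQ=\mathbb E\big[e^{2\theta(G_1+G_2)}M_{12}^2\big]=O(1/D).$$

Outside a set of pairs of $Q\otimes Q$-measure $o(1)$, the covariance matrix is thus $B_\theta I_2+o(1)$, where $1\le B_\theta\le e^{2\theta^2}$. By Lyapunov's central limit theorem, the joint distribution function is uniformly close to that of two independent normal variables with this variance and the same means.

Integrating over $u,u'$ determines the first two moments of $Q(F_\theta\le t)$ and shows that its variance vanishes. For each fixed $t$, we obtain

$$
Q(F_\theta\le t)=\int\Phi\Big(\frac{t-\sqrt{n/D}\,m_\theta}{\sqrt{B_\theta}}\Big)dQ+o_{\mathbb P}(1). \tag{11}
$$

**Step 2: bounded $\theta$.** For $\theta,\theta'\in[0,\Theta]$,

$$\|F_\theta-F_{\theta'}\|_{L^2(Q)}^2\le|\theta-\theta'|^2V,\qquad
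V=\frac{\|M\|}n\sum_iG_i^2e^{2\Theta|G_i|}.$$

Lemmas 5 and 7 give $V=O_{\mathbb P}(1)$. If $|\theta-\theta'|\le\delta$, Chebyshev's inequality gives

$$Q(F_{\theta'}\le-\sqrt\delta)-\delta V\le Q(F_\theta<0)\le Q(F_\theta\le0)\le Q(F_{\theta'}\le\sqrt\delta)+\delta V.$$

By Lemma 5(b), the integral in (11) is Lipschitz in $(t,\theta)\in[-1,1]\times[0,\Theta]$, uniformly along the sequence. Apply (11) on a finite $\delta$-grid and let $\delta\to0$. This proves uniform convergence on $[0,\Theta]$.

**Step 3: large $\theta$.** Lemma 5(b) and two applications of Jensen's inequality give

$$
|\Lambda-\tfrac12|\le\sqrt{n/D}\;\theta B_\theta^{-1/4}\le\sqrt{n/D}\;\theta e^{-\theta^2\mathbb Ev_H/2}. \tag{12}
$$

This is uniformly small for $\theta\ge\Theta$ when $\Theta$ is large. It remains to show that $\mathcal R$ is also close to one half there.

Fix $r$, take $\epsilon$ from Lemma 8, and choose $R>0$ with $e^{-R^2/2}<\epsilon/2$. By Lemma 6, $G$ converges in law to $\sqrt v\,g$, where $g$ is an independent standard normal variable. This limit is unbounded above. Hence there is $c>0$ such that, with probability tending to one,

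- the set $S=\{i:G_i>R\}$ has at most $\epsilon n$ elements;
- at least $cn>r^2$ indices satisfy $G_i>R+1$.

On this event, for any $\theta\ge0$, put $\alpha_i=e^{\theta G_i}/\ell$, with $\ell$ chosen so that $\sum_i\min(\alpha_i^2,1)=r^2$. The second property forces $e^{2\theta(R+1)}/\ell^2\le r^2/(cn)$. Therefore

$$|\alpha_{S^c}|^2\le ne^{2\theta R}/\ell^2\le r^2e^{-2\theta}/c.$$

Choose $\Theta$ with $e^{2\Theta}\ge r^4/c$. Lemma 8 then applies simultaneously to all $\theta\ge\Theta$, and gives $|\mathcal R-\frac12|\le C(1+\|M\|)/r$. Since $r$ is arbitrary, Lemma 7, (12) and Step 2 complete the proof. ∎

## Appendix B. The maximizer of $\xi$ and wide networks

**Proof of Corollary 2.** Condition (A4) implies (A3). Let $\delta_H=\sum_j|a_j(H)-\bar a_j|$, so that $\mathbb E\delta_H\to0$. By Lemma 5(b),

$$\|Dk_H-Dk\|_{L^2(Q)}\le\delta_H,\qquad|v_H-4Ds^2|\le\delta_H.$$

Thus $\Lambda$ and the integral in (5) differ by $o(1)$, uniformly for bounded $\theta$. For large $\theta$, both obey a bound of the form (12). This proves (5), and differentiating $\xi$ completes (a).

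For (b), note that $4D\hat s^2$ is the sample variance of the $G_i$. These variables have bounded fourth moments, and their variance $4Ds^2+o(1)$ is bounded away from zero.

For (c), pass to a subsequence on which $Dk\to T$ in law and $\sqrt n/(2sD)\to\gamma_0\in(0,\infty)$. Put $\Psi(\gamma)=\mathbb E\Phi(-\gamma T)$. Since $\|Dk\|_{L^2(Q)}\le1$, the functions $\gamma\mapsto\int\Phi(-\gamma Dk)\,dQ$ are uniformly Lipschitz. Hence

$$\sup_{t\ge0}\big|\mathcal R(t/s)-\Psi(\gamma_0te^{-t^2/2})\big|\to0\quad\text{in probability}.$$

By (6) and asymmetry, $\mu(A)=\mathbb P(T\in A)-\mathbb P(-T\in A)$ is a nonzero positive measure on $(0,\infty)$. Therefore

$$\Psi(\gamma)=\frac12-\int\Big(\Phi(\gamma x)-\frac12\Big)d\mu(x)$$

is strictly decreasing. Outside any neighborhood of $t=1$, the function $te^{-t^2/2}$ stays a fixed amount below its maximum. This proves both directions of (c). ∎

**Wide sign networks satisfy (A4).** Let

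$$H(z)=\operatorname{sign}(W_L\operatorname{sign}(\cdots W_2\operatorname{sign}z)),$$

with independent standard Gaussian weights and fixed $L$. Let $K$ be the $L$-fold composition of $\rho\mapsto\frac2\pi\arcsin\rho$. It is a probability generating function with $K'(0)=(2/\pi)^L$.

We use the standard layerwise argument [9]. Feed the network two mutually orthogonal pairs of unit inputs, each pair having inner product $\rho$. Then $\mathbb EK_H(\rho)$ is the expected product of the first two outputs, and $\mathbb EK_H(\rho)^2$ is the expected product of all four.

Given one layer, the normalized Gram matrix of the next is an average of independent bounded matrices. Its mean is obtained by applying $\frac2\pi\arcsin$ entrywise. By induction, the Gram matrix of each hidden layer converges in probability to the corresponding block diagonal matrix. The output moments are bounded continuous functions of the last of these matrices. Hence $K_H(\rho)\to K(\rho)$ in $L^2$.

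Every subsequence has a further subsequence on which this convergence is almost sure at all rational $\rho\in(0,1)$. The continuity theorem for generating functions and Scheffé's lemma then give (A4). ∎

## Appendix C. Linearization of the kernel on Gaussian data

We prove Corollary 3. Write $D$ for $D_0$, put $\lambda=\sqrt{2/\pi}$, and normalize $w_*^T\Omega w_*=1$. Then $q_j$ and $\operatorname{tr}\Omega^j$ are at most $D^{1-j}$. Pass to a subsequence on which $Dq_2$, $D^2q_3$, $D\operatorname{tr}\Omega^2$, $D/N$ and $n/D$ converge. When $N=\infty$, the sampling terms below are absent.

**Second moments.** We have $\mathbb E|x-z|^2\le\mathbb E(|z|^2-1)^2\le2/D$. Since $xx^T\preceq2zz^T+2(x-z)(x-z)^T$, it follows that $\|\Sigma_Q\|\le6/D$ for the population law $Q$.

By the Gordon–Chevet bound, the matrix with rows $z_1,\dots,z_N$ has expected norm at most $\sqrt{N\|\Omega\|}+\sqrt{\operatorname{tr}\Omega}$. The same decomposition therefore gives $\|\Sigma_P\|=O_{\mathbb P}(1/D)$.

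**The mean vector.** Let $\hat\mu=N^{-1}\sum_jy_jx_j$ and $\hat m=N^{-1}\sum_jy_jz_j$. As $x-z=(1-|z|)x$, Cauchy–Schwarz gives $|\mathbb E\,y(x-z)|^2\le2\|\Sigma_Q\|/D$. Hence $\mathbb E|\hat\mu-\hat m|^2=O(D^{-2})$.

Write $z=g\Omega w_*+z^\perp$, where $g=\langle w_*,z\rangle$. The vector $z^\perp$ is independent of $g$ and has covariance $\Omega^\perp=\Omega-\Omega w_*w_*^T\Omega$. Thus

$$\hat m=\hat\lambda\,\Omega w_*+N^{-1/2}\zeta,\qquad\zeta\sim\mathcal N(0,\Omega^\perp),$$

where $\hat\lambda=N^{-1}\sum_j|g_j|\to\lambda$ in probability. The means and variances of linear and quadratic forms in $\zeta$ give

$$
\begin{aligned}
|\hat m|^2&=\lambda^2q_2+1/N+o_{\mathbb P}(D^{-1}),\\
\hat m^T\Omega w_*&=\lambda q_2+o_{\mathbb P}(D^{-1}),\\
\hat m^T\Omega^\perp\hat m&=\lambda^2(q_3-q_2^2)+\operatorname{tr}\Omega^2/N+o_{\mathbb P}(D^{-2}).
\end{aligned} \tag{13}
$$

**The kernel.** Oddness gives $|K(\rho)-\kappa\rho|\le|\rho|^3$. For independent inputs, $\mathbb E\langle z,z'\rangle^4\le9/D^2$. Gaussian concentration gives $\mathbb P(|z|<1/2)\le e^{-cD}$ for large $D$. Hence $\mathbb E|\langle x,x'\rangle|^3=O(D^{-3/2})$. Separating the diagonal terms in (4), we get

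$$4s^2=\kappa|\hat\mu|^2+\frac{1-\kappa}N+o_{\mathbb P}(D^{-1})=\kappa\lambda^2q_2+\frac1N+o_{\mathbb P}(D^{-1}).$$

Thus $s\beta^*\to1$ in probability, for $\beta^*$ as defined in Corollary 3.

**The margins.** At a fresh test point, $k(u)=\kappa y\langle\hat m,z\rangle+o_{\mathbb P}(D^{-1})$. By (13), the law of $k/(\kappa\lambda q_2)$ under $Q$ converges in probability to that of $|g|+\sigma_0g'$. Here $g'$ is an independent standard normal variable and

$$\sigma_0^2=\lim\Big(\frac{q_3}{q_2^2}-1+\frac{\operatorname{tr}\Omega^2}{N\lambda^2q_2^2}\Big).$$

At the training points $u_1$ and $u_2$, we have instead $k(u_j)=1/N+\kappa\langle\hat\mu',u_j\rangle+o_{\mathbb P}(D^{-1})$, where $\hat\mu'$ is the mean of the other $N-2$ points. For $\hat\mu'$, these two points are independent test points. Their rescaled margins therefore converge jointly to independent copies of $|g|+\sigma_0g'+\lim\Delta$. By exchangeability, the empirical law of the rescaled training margins converges in probability to this law.

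**Conclusion.** With probability arbitrarily close to one, (A1) and (A2) hold with fixed constants after $D$ is divided by a large constant. Corollary 2 holds along every deterministic sequence satisfying these bounds, so it applies conditionally on the training set.

In (5), the ensemble adds to the rescaled margin an independent normal variable of variance $(n\xi^2\kappa^2\lambda^2q_2^2)^{-1}$. This yields the last term of $\sigma(\beta)^2$. Replacing $s$ by $1/\beta^*$ changes $\xi/\sqrt D$ by $o_{\mathbb P}(1)$, uniformly in $\beta$. Both formulas follow, since $\mathbb P(|g|+\sigma g'<0)=\arctan(\sigma)/\pi$.

Finally, each limiting margin is a positive variable plus an independent centered normal variable. It is therefore asymmetric and satisfies (6), so the argument for Corollary 2(c) applies. ∎

## Appendix D. Large ensembles in the isotropic model

We prove Theorem 4. Put $b=\beta/\pi$. Let $\varphi$ be the latitude of a perceptron's weight vector, with the teacher as north pole. It has density $c_d\cos^{d-2}\varphi$ on $(-\pi/2,\pi/2)$. The loss is $\frac12-\varphi/\pi$, so the Gibbs weight is proportional to $e^{b\varphi}$.

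### D.1 Exact identities

Two integrations by parts show that $\mathbb Ee^{b\varphi}$ in dimension $d$ equals $1+b^2/d^2$ times its value in dimension $d+2$. It tends to one as the dimension grows, so $\mathbb Ee^{b\varphi}=Z_d(b)$. One integration by parts and the formula for $c_d$ also give

$$
bZ_d(b)=(d-2)\mathbb E[e^{b\varphi}\tan\varphi],\qquad
\mathbb E\tan^2\varphi=\frac1{d-3},\qquad
c_dc_{d-1}=\frac{d-2}{2\pi}. \tag{14}
$$

Moreover, $c_d\asymp\sqrt d$.

Fix a signed test point of latitude $\chi\in(0,\pi/2)$. Given $\varphi$, a perceptron's vote $\omega\in\{-1,1\}$ at this point has mean

$$\eta(\varphi)=2\int_0^{\tan\varphi\tan\chi}f(x)\,dx,\qquad f(x)=c_{d-1}(1-x^2)^{(d-4)/2}\mathbf 1_{|x|<1}.$$

Here $f$ is the density of one coordinate on $S^{d-2}$. Let $p_n(\tau)$ be the probability that the ensemble errs when $\chi=\tau/\sqrt n$. Then

$$
\frac{\sqrt n}{2c_d}\,\mathbb E\mathcal R=\int_0^{\pi\sqrt n/2}p_n(\tau)\cos^{d-2}(\tau/\sqrt n)\,d\tau. \tag{15}
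$$

The cosine factor tends to one for each fixed $\tau$, because $n/d\to\infty$.

To prove (7), take any sequence $b=b_n$. Pass to a subsequence on which $d$ is constant or diverges, and $t=b/\sqrt d$ converges to some $t_0\in[0,\infty]$.

The variable $Y=\sqrt d\,\varphi$ then converges in law to a variable with positive density on an open interval. The variables $d\tan^2\varphi$ are uniformly integrable. For constant $d$ this follows from (14). For $d\to\infty$, they converge in law to the square of a standard normal variable, and their means tend to one.

Put $\eta_0=2c_{d-1}\tan\varphi\tan\chi$. For fixed $\tau$, we have $|\eta|\le|\eta_0|$ and $\eta/\eta_0\to1$ in probability. Therefore

$$
n\eta^2\le C_\tau\,d\tan^2\varphi,\qquad n\,\mathbb E(\eta-\eta_0)^2\to0. \tag{16}
$$

### D.2 The case $t_0<\infty$

The product formula shows that each moment of $e^{b\varphi}$ stays bounded. By (14) and (16), the mean weighted vote $m(\chi)=\mathbb E[e^{b\varphi}\eta]$ satisfies

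$$\sqrt n\,m(\tau/\sqrt n)=\frac{\tau\,bZ_d(b)}{\pi c_d}+o(1).$$

The second moment of the weighted vote is $Z_d(2b)\ge1$. Lyapunov's theorem gives $p_n(\tau)\to\Phi(-\gamma\tau)$, where $\gamma=\lim\xi_d(\beta)/(\pi c_d)$.

If $t_0=0$, then $\gamma=0$. By Fatou's lemma, (15) diverges, so both terms in (7) are $o(\sqrt d)$.

If $t_0>0$, write $m(\chi)=\mathbb E[\sinh(b\varphi)\eta]$, whose integrand is nonnegative. The event $\sqrt d\tan\varphi\in[1/2,1]$ has probability bounded below. On this event, $\sinh(b\varphi)\ge c$. Also $\eta\ge c\chi$ there, because $f\ge c\sqrt d$ on $[0,1/\sqrt d]$.

Thus $m(\chi)\ge c\chi$ for every $\chi$, and Chebyshev's inequality gives $p_n(\tau)\le\min(1,C/\tau^2)$. By dominated convergence, (15) tends to $1/(\gamma\sqrt{2\pi})$. This is (7) along the chosen sequence.

### D.3 The case $t_0=\infty$

Given $\epsilon>0$, choose $R<R'$ and $c>0$ such that, eventually,

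$$\mathbb E[d\tan^2\varphi;\,Y>R]\le\epsilon,\qquad\mathbb P(Y>R')\ge c.$$

Split the first expectation in (14) at $Y=R$. Cauchy–Schwarz gives

$$\xi_d(\beta)/\sqrt d\le\sqrt\epsilon+2c^{-1/2}e^{-t(R'-R)}.$$

Hence $\xi_d(\beta)/\sqrt d\to0$.

Now fix $\tau$. Let $\mathbb P_0$ be the law under which the votes $\omega_i$ are fair signs independent of the latitudes. The true law has density $\prod_i(1+\omega_i\eta(\varphi_i))$ with respect to $\mathbb P_0$. The second moment of this density is $(1+\mathbb E\eta^2)^n$, which is bounded by (16). By Cauchy–Schwarz, events of vanishing $\mathbb P_0$-probability also have vanishing true probability.

Split $\sum_ie^{tY_i}\omega_i=F_>+F_\le$ according to whether $Y_i>R$. Under $\mathbb P_0$, the variance of $F_\le$ is at most $ne^{2tR}$. With probability tending to one, at least $cn/2$ coefficients of $F_>$ exceed $e^{tR'}$. For each fixed $a$, the Littlewood–Offord bound gives

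$$\mathbb P_0\big(|F_>|\le a\sqrt n\,e^{tR}\big)\le\frac{C\big(1+a\sqrt n\,e^{-t(R'-R)}\big)}{\sqrt{cn}}+o(1)\to0.$$

So $|F_>|>|F_\le|$ with probability tending to one, under both laws.

The variable $F_>$ depends only on the latitudes and on the votes with $Y_i>R$. The likelihood ratio of these data has second moment

$$\big(1+\mathbb E[\eta^2;\,Y>R]\big)^n\le e^{C_\tau\epsilon}.$$

Since $F_>$ is symmetric under $\mathbb P_0$, it follows that $\limsup|p_n(\tau)-\frac12|\le(e^{C_\tau\epsilon}-1)^{1/2}$. As $\epsilon$ is arbitrary, $p_n(\tau)\to\frac12$. Fatou's lemma shows that (15) diverges, which completes the proof of (7).

### D.4 The maximizers of $\xi_d$

For fixed $d$, the continuous function $\xi_d$ is positive on $(0,\infty)$. It vanishes at zero and, by D.3, at infinity. Its maximizers therefore form a nonempty compact set.

As $d\to\infty$, we have $\xi_d(\pi t\sqrt d)/\sqrt d\to te^{-t^2/2}$ uniformly in $t\ge0$. This follows from the product formula for bounded $t$, and from D.3 for diverging $t$. Together with (7), these facts prove both assertions about $\beta_n$. They also show that every maximizer has $v=b^2\sim d$.

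Put $S_k=\sum_{j\ge0}(d+2j)^{-k}$. At a maximizer, the derivative of $\log\xi_d^2$ with respect to $v$ vanishes:

$$0=\frac1v+\sum_{j\ge0}\Big(\frac2{(d+2j)^2+v}-\frac4{(d+2j)^2+4v}\Big)=\frac1v-2S_2+14vS_4+O(v^2S_6).$$

The Euler–Maclaurin formula gives

$$S_2=\frac1{2d}+\frac1{2d^2}+O(d^{-3}),\qquad S_4=\frac1{6d^3}+O(d^{-4}),\qquad S_6=O(d^{-5}).$$

Hence

$$\frac1v=\frac1d+\frac1{d^2}-\frac{7v}{3d^3}+O(d^{-3}).$$

This first gives $v=d+O(1)$. Substituting back gives $v=d+\frac43+O(1/d)$, and $\beta=\pi\sqrt v$ completes the proof. ∎
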